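\documentclass[11pt,a4paper]{article}
\usepackage{amsfonts,amsthm,amsmath}
\usepackage{a4wide}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,{\rm d}}
\numberwithin{equation}{section}

\begin{document}

\title{A gambler's ruin rule for capacity planning in a L\'evy queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a single-server queue with spectrally positive L\'evy input of finite mean and known initial workload. Its capacity over $[0,T]$ is fixed in advance and may vary arbitrarily in time. Work is held at unit cost and capacity has price $\alpha$. We construct a plan from the gambler's ruin probability of the symmetrized input. Its cost in excess of the fluid cost is optimal up to a relative error $O(\sqrt{\alpha/T})$, with constants that do not depend on the input. If the scale function is concave, as for Brownian, Gamma and stable input and for jobs with decreasing failure rate, no plan saves more than a fraction $4\alpha/T$ of that excess. For an initially empty queue, the optimal plans have a limit shape as $T\to\infty$ if and only if the input is attracted to a stable law, and this shape is a constant speed if and only if the law is Gaussian. A weaker uniform approximation holds for time-varying demand that has bounded variation and stays away from zero.
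\end{abstract}

\noindent\textbf{Keywords:} L\'evy-driven queue, finite horizon, capacity allocation, heavy tails, potential theory.

\section{Introduction}

A provider who commits to capacity before demand is known must weigh its price against the congestion that a shortage causes. Suppose that work reaches a single server with mean $\lambda$ and variance $u_2$ per time unit. The usual approach minimizes the stationary cost rate $u_2/(2(\mu-\lambda))+\alpha\mu$ over the speed $\mu$, which gives the square-root rule
\begin{equation}\label{eq:sqrt}
\mu_\infty^\star=\lambda+\sqrt{u_2/(2\alpha)}.
\end{equation}
Here $\alpha$ is the time for which a unit of work can be held at the price of a unit of capacity.

Plans, however, are made for a finite period $T$. Following a long line of work on the transient workload, see e.g.\ \cite{AW}, Mathijsen and Zwart \cite{MZ} derived corrections of order $1/T$ to the stationary cost and to \eqref{eq:sqrt}. They optimize over constant speeds, and their corrections involve the third moment of the input. They observe that it may pay to let the queue grow near the end of the period, and they ask what happens when demand and capacity change between consecutive periods. This leaves the underlying problem open: what is the best way to spread capacity over $[0,T]$, what does it cost, and for which inputs does it resemble the steady-state prescription?

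The closest optimality results we know concern appointment scheduling, where the arrivals are planned instead of the service. Armony, Atar and Honnappa \cite{AAH} solve a Brownian planning problem in the limit of a long horizon and find a constant drift. Zhou et al.\ \cite{ZDHW} prove that constant job allowances are asymptotically optimal and bound the gap. These results rest on a stationary queue with finite mean, and hence on a finite variance. For time-varying demand, the standard tools are the pointwise stationary approximation \cite{GK} and controls that stabilize performance \cite{Whitt}.

In this paper we solve the planning problem, up to an explicit error, for every spectrally positive L\'evy input with finite mean and a deterministic initial workload. Suppose that $r$ units of capacity are bought on top of the mean demand, and let $Y$ be the difference of two independent copies of the input. The rule is to deploy the $z$-th of these units at time
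\[
T\cdot\Prob(z+Y\text{ leaves }[0,r)\text{ at the top}).
\]
The amount $r$ solves a one-dimensional problem, whose value we call $V(T)$. Let $\Xi_T$ be the cost in excess of the fluid cost. If the input has a concave scale function, we prove for all $T>2\alpha$ that
\[
V(T-2\alpha)\le \inf_{\text{all plans}}\Xi_T\le \Xi_T(\text{rule})\le V(T).
\]
The outer terms differ by at most $(4\alpha/T)V(T)$. For any other input, a smoothed rule has relative error $O(\sqrt{\alpha/T})$ with absolute constants. The accuracy is thus governed by $\alpha/T$ alone, whatever the size of the system and however heavy the tails.

We then classify the limit shapes of the exact optimizers for an initially empty queue. They are the quantile functions of the Beta$(\gamma/2,\gamma/2)$ laws, $1\le\gamma\le2$, and they occur precisely in the domains of attraction of the $\gamma$-stable laws. Finally, for demand profiles of bounded variation that stay away from zero, we reduce the problem to a deterministic convex program, again uniformly over all inputs.

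The energy that defines $V$ is known from optimal trade execution. Existence and positivity of its minimizer are due to Gatheral, Schied and Slynko \cite{GSS} and, with a Gaussian term, to Schied and Strehle \cite{SS}. Its description by exit probabilities is an instance of the Dirichlet principle \cite{FOT}, and limits of ruin probabilities under stable attraction go back to Kesten \cite{Kesten}. Our contribution is the link with the queue. The main step is a lower bound, in which the optimality conditions are used to bound the congestion cost by the energy of a random measure.

Section 2 introduces the model. Section 3 contains the rule and the main theorem, and Section 4 treats the exact optimizers and time-varying demand. Examples follow in Section 5 and open questions in Section 6. The proofs are collected in the Appendix.

\section{Model description}

\subsection{The input process}

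The cumulative input $U$ is a non-deterministic L\'evy process without negative jumps. It has Gaussian coefficient $\sigma^2$, L\'evy measure $\nu$ and mean $\E U(1)=\lambda\in(0,\infty)$. Put $X(t)=U(t)-\lambda t$ and
\[
K(z)=\int(y-z)^+\nu({\rm d}y),\qquad
\kappa({\rm d}z)=\tfrac12\sigma^2\delta_0({\rm d}z)+K(z)\dd z\qquad(z\ge0).
\]
We write $\check\kappa$ for the reflection of $\kappa$ in the origin. The truncated variance is
\[
v(r)=\sigma^2+\int(y\wedge r)^2\nu({\rm d}y),
\]
and $u_2=v(\infty)$ may be infinite. Since the mean is finite, $v(r)=o(r)$.

The \emph{scale function} $W$ of $-X$ is the continuous, strictly increasing function on $[0,\infty)$ with Laplace transform $1/\log\E e^{-\theta X(1)}$. We have $\log\E e^{-\theta X(1)}=\theta^2\int e^{-\theta z}\kappa({\rm d}z)$. Hence, if ${\rm d}W$ includes the atom $W(0)$ at zero,
\begin{equation}\label{eq:conj}
\kappa*{\rm d}W=\text{Lebesgue measure on }[0,\infty).
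\end{equation}
For Brownian input $W$ is linear. If $\nu$ has a positive density and $K$ is log-convex, then $W$ is concave \cite[Thm.~2.1]{KRS}. This covers Gamma and stable processes and $M/G/1$ queues whose job sizes have decreasing failure rate.

\subsection{Plans over a finite horizon}

A \emph{plan} is a deterministic, nondecreasing, right-continuous function $S\ge0$ on $[0,T]$. Its value $S(t)$ is the capacity supplied up to time $t$, and jumps are allowed. Given a deterministic initial workload $x_0\ge0$, the unused capacity and the workload are
\[
L(t)=\sup_{s\le t}\,(S(s)-x_0-U(s))^+,\qquad Q(t)=x_0+U(t)-S(t)+L(t).
\]
They depend on the plan only through its \emph{margin} $M(t)=S(t)-x_0-\lambda t$. For any c\`adl\`ag $M$ we therefore define
\[
L_M(t)=\sup_{s\le t}\,(M(s)-X(s))^+,\qquad Q_M=X-M+L_M,\qquad q_M(t)=\E Q_M(t).
\]

\subsection{Cost structure}

We use the costs of \cite{MZ}, without dividing by $T$:
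\[
\Pi_T(S)=\int_0^T\E Q(t)\dd t+\alpha S(T).
\]
Throughout, $T>2\alpha$ and $A=T-\alpha$. With deterministic input it is optimal to clear all work until time $A$ and then stop. Subtracting the cost of this fluid solution leaves the \emph{excess cost}
\[
\Xi_T(S)=\Pi_T(S)-\alpha x_0-\alpha\lambda(T-\alpha/2),\qquad \Xi_T^\star=\inf_S\Xi_T(S).
\]
A relative error bound for $\Xi_T$ is stronger than the same bound for $\Pi_T$.

\begin{lemma}\label{lem:red}
{\rm(a)} A plan $S$ with margin $M$ satisfies $\Xi_T(S)\ge\int_0^Aq_M\dd t+\alpha\E L_M(A)$.

{\rm(b)} If $M\ge0$ is nondecreasing, then the plan $S_M(t)=x_0+\lambda(t\wedge A)+M(t\wedge A)$ satisfies $\Xi_T(S_M)\le\int_0^Tq_M\dd t+\alpha M(T)$.
\end{lemma}

\section{Analysis of the objective function}

The \emph{energy} of a probability distribution function $F$ with compact support is
\[
\En(F)=\sigma^2\int F'(z)^2\dd z+\iint K(|y-z|)\dd F(y)\dd F(z).
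\]
The first term is zero if $\sigma=0$, and infinite if $\sigma>0$ and $F$ has no square-integrable density. Let $e(r)$ be the least energy of a distribution on $[0,r]$. Put $V(0)=0$ and
\begin{equation}\label{eq:V}
V(T)=\min_{r\ge0}\left\{\tfrac12T^2e(r)+\alpha r\right\},\qquad T>0,
\end{equation}
and let $r_T$ be a minimizer. With $Y$ the difference of two independent copies of $U$, let $F_r$ be the right-continuous version of
\begin{equation}\label{eq:ruin}
z\mapsto\Prob\big(z+Y\text{ enters }[r,\infty)\text{ before }(-\infty,0)\big).
\end{equation}
This is a distribution function on $[0,r]$. For $\delta\ge0$, let $M^\delta(t)$ be the right-continuous $t/T$-quantile of the convolution of $F_{r_T}$ with the uniform law on $[0,\delta]$, with $M^\delta(T)=M^\delta(T-)$. The \emph{gambler's ruin rule} is the plan $S^\delta=S_{M^\delta}$. Our main result is as follows.

\begin{thm}\label{thm:main}
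Let $\eps=\alpha/T<1/2$.

{\rm(i)} For every input as in Section 2.1, and $\delta=Te(r_T)(1+1/\sqrt{2\eps})$,
\[
\big(1-\sqrt{2\eps}-4\eps\big)V(T)\le\Xi_T^\star\le\Xi_T(S^\delta)\le\big(1+\sqrt{2\eps}\big)^2V(T).
\]

{\rm(ii)} If $W$ is concave, then
\[
(1-2\eps)^2V(T)\le V(T-2\alpha)\le\Xi_T^\star\le\Xi_T(S^0)\le V(T).
\]
\end{thm}

To see where the energy comes from, imagine that each job has the whole margin to itself. A job of size $y$ arriving at time $s$ then leaves $(y-M(t)+M(s))^+$ at time $t$. Summing over jobs and over time gives $\frac12T^2\En(F)$, where $F=M^{-1}/T$. This is not accurate for every plan, but the next three subsections show that it predicts the optimum.

\subsection{Energy and ruin probabilities}

The \emph{potential} of $F$ is the measure $(\kappa+\check\kappa)*{\rm d}F$.

\begin{lemma}\label{lem:ruin}
Let $r>0$. Suppose that the potential of a distribution $F$ on $[0,r]$ has a density that equals a constant $c$ on $(0,r)$ and is at most $c$ elsewhere. Then $F$ is the unique energy minimizer on $[0,r]$, and $c=e(r)$. The distribution $F_r$ has this property.
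\end{lemma}

A concave scale function gives rise to a dual energy problem. The construction is related to the conjugate scale functions of \cite{KR}.

\begin{lemma}\label{lem:dual}
Let $W$ be concave and $r\ge0$. Then
\[
1/e(r)=\max_\omega\iint W(|y-z|)\,\omega({\rm d}y)\,\omega({\rm d}z),
\]
where $\omega$ ranges over the probability measures on $[0,r]$. Moreover, $\check\kappa*{\rm d}F_r$ has a nonincreasing density on $[0,\infty)$ whenever $e(r)<\infty$, and $V$ is convex.
\end{lemma}

\subsection{The cost of the rule}

The upper bounds rest on an exact identity.

\begin{lemma}\label{lem:ito}
Let $M\ge0$ be nondecreasing and right-continuous, and let $w\ge0$ be bounded and measurable. Suppose that $G(z)=\int_0^Tw(t)\ind\{M(t)\le z\}\dd t$ is smooth, and put $g(z)=\int G'(z+y)\kappa({\rm d}y)$. Then
\[
\int_0^Tw(t)q_M(t)\dd t=\int_0^T\E\,g\big(M(t)+Q_M(t)\big)\dd t.
\]
\end{lemma}

\begin{prop}\label{prop:up}
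If $\delta>Te(r_T)$, then
\[
\int_0^Tq_{M^\delta}\dd t\le\frac{\frac12T^2e(r_T)}{1-Te(r_T)/\delta}.
\]
If $W$ is concave, then $\int_0^Tq_{M^0}\dd t\le\frac12T^2e(r_T)$.
\end{prop}

\subsection{A lower bound for all plans}

No plan does better than the energy problem with a slightly perturbed, random horizon.

\begin{prop}\label{prop:low}
For every plan $S$ there is an integrable random variable $\Theta\ge0$ with
\[
\Xi_T(S)\ge\E V(\Theta),\qquad \E\Theta\ge T-2\alpha,\qquad \E(T-\Theta)^+\le2\alpha+\sqrt{\alpha T/2}.
\]
\end{prop}

Theorem \ref{thm:main} now follows. Since $M^\delta(T)\le r_T+\delta$, Lemma \ref{lem:red}(b) and Proposition \ref{prop:up} give the upper bound in (ii). In (i) they give $\Xi_T(S^\delta)\le\frac12(1+\sqrt{2\eps})^2T^2e(r_T)+\alpha r_T$. By \eqref{eq:V}, $V$ is nondecreasing and
\[
V(t)\ge(1\wedge t/T)^2\,V(T)\ge\big(1-2(T-t)^+/T\big)V(T).
\]
Together with Proposition \ref{prop:low}, this yields the lower bound in (i). In (ii), $V$ is convex, so $\E V(\Theta)\ge V(T-2\alpha)$ by Jensen's inequality.

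\section{Optimization}

\subsection{The shape of optimal plans}

Fix the input and $\alpha$, and let $x_0=0$. Optimal plans exist and are nonzero for large $T$; see Appendix C.3. We say that they have \emph{limit shape} $F$, a distribution on $[0,1]$, if
\[
S_n(tT_n)/S_n(T_n)\to F^{-1}(t)\qquad\text{for almost all }t\in(0,1)
\]
whenever $T_n\to\infty$ and $S_n$ is optimal for $T_n$.

\begin{thm}\label{thm:shape}
The optimal plans have a limit shape if and only if $v$ is regularly varying at infinity. In that case its index is $2-\gamma$ for some $\gamma\in[1,2]$, and the shape is ${\rm Beta}(\gamma/2,\gamma/2)$.
\end{thm}

The condition on $v$ is the classical criterion for attraction to a $\gamma$-stable law; see \cite[Ch.~XVII]{Feller} and, for $\gamma=2$, \cite{DM}. So the optimal plans are asymptotically of constant speed exactly when the input is attracted to the normal law. For $\gamma<2$ the limiting speed peaks at the middle of the period and vanishes at both ends.

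\subsection{Time-varying demand}

Let $a$ be a function of bounded variation on $[0,1]$ with $\inf a>0$ and $\int a=1$. Replace the input by $U(\Lambda(t))$, where $\Lambda(t)=\int_0^ta(s/T)\dd s$. A step function $a$ gives the consecutive periods proposed in \cite[Sec.~6]{MZ}. The optimal excess cost is now
\[
\Xi_T^{a}=\inf_S\Pi_T(S)-\alpha x_0-\lambda\int_0^T\min(\alpha,T-t)\dd\Lambda(t).
\]
Call $M$ \emph{regular} if it is Lipschitz, $M(0)=0$, and $M'$ is bounded away from zero. Consider the deterministic convex program
\[
V^a(T)=\inf_{M\text{ regular}}\left\{\int_0^T\left[\frac{\sigma^2\Lambda'(t)}{2M'(t)}+\int_0^tK\big(M(t)-M(s)\big)\dd\Lambda(s)\right]{\rm d}t+\alpha M(T)\right\}.
\]
The bracket is a time-dependent analogue of the Pollaczek--Khinchine formula: for $a\equiv1$ and $M(t)=mt$ it tends to $u_2/(2m)$.

\begin{thm}\label{thm:tv}
There is a constant $C$, depending only on $a$, such that for every input as in Section 2.1 and all $T>C\alpha$,
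\[
|\Xi_T^a-V^a(T)|\le C(\alpha/T)^{1/9}\,V^a(T).
\]
\end{thm}

The proof obtains a plan of this accuracy by smoothing a near-minimizer of the program.

\section{Examples}

Theorem \ref{thm:main}(ii) applies to each of the following models.

\subsubsection*{$M/M/1$ queue}
For jobs of unit mean, $W(z)=(1+z)/\lambda$, $e(r)=2\lambda/(2+r)$ and $F_r(z)=(1+z)/(2+r)$ on $[0,r)$. Put $m=\sqrt{\lambda/\alpha}$. If $mT\ge2$, then
\[
r_T=mT-2,\qquad V(T)=2T\sqrt{\alpha\lambda}-2\alpha.
\]
Until it shuts down at time $T-\alpha$, the rule uses speed $\lambda+m$ on $[1/m,T-1/m]$ and speed $\lambda$ elsewhere. Table \ref{tab} compares our bounds with the simulated costs of the two constant-speed rules in \cite[Table~1]{MZ}. In the first three rows the guaranteed cost of $S^0$ is below both. In the last row our upper bound exceeds the cost of the corrected constant speed.

\begin{table}[h]
\centering
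\begin{tabular}{|rr|cc|cc|}
\hline
$\alpha$&$T$&stationary rule&corrected rule&$S^0$, at most&any plan, at least\\
\hline
0.1&2&0.669&0.641&0.630&0.566\\
0.1&5&0.706&0.703&0.692&0.666\\
0.1&10&0.719&0.719&0.712&0.699\\
1&10&2.810&2.726&2.750&2.350\\
\hline
\end{tabular}
\caption{Cost per time unit, $\Pi_T/T$, in the $M/M/1$ queue with $\lambda=1$ and $x_0=0$.}\label{tab}
\end{table}

\subsubsection*{Reflected Brownian motion}
Here $F_r$ is uniform, $V(T)=T\sqrt{2\alpha\sigma^2}$, and the rule is \eqref{eq:sqrt} stopped at $T-\alpha$. For $M(t)=mt$, \cite[Thm.~1]{MZ} gives $\int_0^Tq_M\dd t=T\sigma^2/(2m)-\sigma^4/(4m^3)+o(1)$. With $m=\sigma/\sqrt{2\alpha}$, Lemma \ref{lem:red}(b) shows that $\Xi_T^\star\le(1-\eps/2+o(\eps))V(T)$ as $T\to\infty$. So the order $\eps$ of the relative difference between $\Xi_T^\star$ and $V(T)$ in (ii) cannot be improved.

\subsubsection*{Stable input}
Let $\sigma=0$ and $\nu(y,\infty)=cy^{-\gamma}$ with $1<\gamma<2$. The stationary cost is infinite at every speed, so steady-state analysis offers no rule. Here $F_r(r\,\cdot)$ is Beta$(\gamma/2,\gamma/2)$ by \cite{BGR}, and
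\[
r_T=\left(\frac{c\,\Gamma(\gamma)\Gamma(1-\gamma/2)}{2\alpha\,\Gamma(\gamma/2)}\,T^2\right)^{1/\gamma},\qquad V(T)=\frac{\gamma}{\gamma-1}\,\alpha r_T.
\]
The average speed grows like $T^{2/\gamma-1}$. This level matters more for the cost than the shape does: at $\gamma=3/2$, using the uniform law instead of the Beta law raises \eqref{eq:V} by about one percent.

\section{Conclusion \& further research}

Under a first moment alone, the finite-horizon planning problem reduces to the exit problem of the symmetrized input, with an error controlled by $\alpha/T$. The constant speed of steady-state theory is the Gaussian member of a one-parameter family of optimal shapes.

We do not claim that the exponents $1/2$ in Theorem \ref{thm:main}(i) and $1/9$ in Theorem \ref{thm:tv} are sharp. Random initial workloads and queues with several servers are not covered. The argument for the lower bound uses that the queue starts afresh whenever capacity is lost, and this fails with several servers.

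\appendix

\section{Proofs of Section 2}

\subsection{Proof of Lemma \ref{lem:red}}
\begin{proof}
(a) Since $L$ is nondecreasing, $\E Q(t)\ge\E Q(A)+\lambda(t-A)-S(T)+S(A)$ for $t\ge A$. Integrate over $[A,T]$ and use $\E Q(A)+S(A)=x_0+\lambda A+\E L(A)$.

(b) The workload under $S_M$ equals $Q_M$ on $[0,A]$. Withholding capacity cannot increase $L$, so for $t>A$ the workload is at most $Q_M(t)+\lambda(t-A)+M(T)-M(A)$. Integrate and add $\alpha S_M(T)$.
\end{proof}

\section{Proofs of Section 3}

\subsection{Elementary properties of the energy}

Let $\hat F$ be the characteristic function of $F$, and put
\[
d_F(y)=\int\big(F(z+y)-F(z)\big)^2\dd z=\iint(y-|z-z'|)^+\dd F(z)\dd F(z').
\]
Fubini's and Plancherel's theorems give, as in \cite{GSS,SS},
\begin{equation}\label{eq:fourier}
\En(F)=\sigma^2\int F'^2\dd z+\int d_F\dd\nu=\frac1{2\pi}\int s(\theta)|\hat F(\theta)|^2\dd\theta.
\end{equation}
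The \emph{symbol} $s(\theta)=\sigma^2+2\theta^{-2}\int(1-\cos\theta y)\nu({\rm d}y)=-2\theta^{-2}\log|\E e^{i\theta X(1)}|$ is positive almost everywhere. We use three consequences.
\begin{itemize}
\item[(E1)] The energy is strictly convex where finite. It does not increase under convolution with a probability law.
\item[(E2)] If symbols $s_n\to s$ pointwise and $F_n\Rightarrow F$, then $\liminf\En_n(F_n)\ge\En(F)$, by Fatou's lemma. In particular, the minima defining $e$ and $V$ are attained.
\item[(E3)] For $r>0$, $e(r)$ is the infimum of $\En$ over smooth distributions with compact support in $(0,r)$.
\end{itemize}
For (E3), let $F^b=F(\cdot/b)$ with $1/2\le b<1$. Then $d_{F^b}(y)=b\,d_F(y/b)\le d_F(2y)\le4d_F(y)$. By dominated convergence, $\En(F^b)\to\En(F)$ as $b\uparrow1$ if $\En(F)<\infty$. Now shift and mollify $F^b$.

\subsection{Proof of Lemma \ref{lem:ruin}}
\begin{proof}
Let $\tilde F$ be a mollification of $F$. Its potential is at most $c$, so $\En(\tilde F)\le c$, and $\En(F)\le c$ by (E2). Let $G$ be as in (E3). For a narrow mollifier, the potential of $\tilde F$ equals $c$ on the support of $G$. The Cauchy--Schwarz inequality for the form \eqref{eq:fourier} gives $c^2\le\En(\tilde F)\En(G)\le c\,\En(G)$. As $c\ge\En(F)>0$, we get $\En(G)\ge c$. The first claim follows from (E3) and (E1).

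Now let $F$ be the function \eqref{eq:ruin}. Let $\tau$ be the minimum of $t$ and the exit time of $Y$ from $(-h,h)$. If $z<r-h$ and $z+Y$ enters $[r,\infty)$ first, then it does so no earlier than $\tau$, and the path after $\tau$ also enters $[r,\infty)$ first. Thus $F(z)\le\E F(z+Y(\tau))$. By the same argument for the complementary event, the reverse inequality holds for $z>h$.

The generator of $Y$ is
\[
\mathcal Af(z)=\sigma^2f''(z)+\int\big[f(z+y)+f(z-y)-2f(z)\big]\nu({\rm d}y).
\]
Mollify the two inequalities in $z$, apply Dynkin's formula, divide by $t$ and let $t\downarrow0$. Since $h$ is arbitrary, $\mathcal AF\ge0$ on $(-\infty,r)$ and $\mathcal AF\le0$ on $(0,\infty)$ in the sense of distributions. By Taylor's formula, $\mathcal AF=(\kappa+\check\kappa)*F''$, which is the derivative of the potential. So the potential has a density that is nondecreasing on $(-\infty,r)$ and nonincreasing on $(0,\infty)$.
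\end{proof}

If $r=0$ and $e(0)<\infty$, then $\sigma=0$ and the potential is $K(|z|)\le K(0)=e(0)$. Hence the potential of $F_{r_T}$ is bounded by $e(r_T)$ in all cases.

\subsection{Proof of Lemma \ref{lem:dual}}
\begin{proof}
Denote the maximum by $c(r)$. For $r=0$, \eqref{eq:conj} shows that $W(0)=1/K(0)$ if $\sigma=0$ and $W(0)=0$ otherwise, so $c(0)=1/e(0)$. The density in question is then zero.

Let $r>0$. The function $(W(r)-W(z))^+$ is bounded, continuous, convex and eventually zero. It is therefore the kernel $K$ of some input without Gaussian part. By Lemma \ref{lem:ruin} for that input and by continuity, the maximizer $\omega$ satisfies
\begin{equation}\label{eq:dual}
\int_{[0,z]}W(z-y)\,\omega({\rm d}y)+\int_{(z,r]}W(y-z)\,\omega({\rm d}y)=c(r),\qquad0\le z\le r.
\end{equation}
Let $\zeta_+$ and $\zeta_-$ be the convolutions of $\omega$ with ${\rm d}W$ and with its reflection. Then \eqref{eq:dual} reads $\zeta_+[0,z]+\zeta_-(z,r]=c(r)$. Both measures have the atom $W(0)\omega\{0\}$ at zero. So they have the same restriction $\zeta$ to $[0,r]$, and $\zeta$ has mass $c(r)$.

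We have $\zeta=\zeta_+$ on $(-\infty,r]$ and $\zeta=\zeta_-$ on $[0,\infty)$. By \eqref{eq:conj}, $\kappa*\zeta$ has density $\omega(-\infty,z]$ on $(-\infty,r]$, and $\check\kappa*\zeta$ has density $\omega(z,\infty)$ on $[0,\infty)$. The potential of $\zeta$ thus has density $1$ on $[0,r]$. Outside this interval its density is $\int K(|z-y|)\zeta({\rm d}y)$. This integral is at most its value at the nearest endpoint, which is at most $1$ by Fatou's lemma applied from inside the interval. Lemma \ref{lem:ruin} gives ${\rm d}F_r=\zeta/c(r)$ and $e(r)=1/c(r)$. The density of $\check\kappa*{\rm d}F_r$ on $[0,\infty)$ is $e(r)\omega(z,\infty)$, which is nonincreasing.

Finally, $c(r)$ is the maximum of $2\iint_{t'<t}W(\chi(t)-\chi(t'))\dd t'\dd t$ over nondecreasing $\chi:(0,1)\to[0,r]$. This functional is concave in $\chi$, so $c$ is concave. Hence $t^2/(2c(r))+\alpha r$ is jointly convex in $(t,r)$, and $V$ is convex.
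\end{proof}

\subsection{Proof of Lemma \ref{lem:ito}}
\begin{proof}
Put $Z=X+L_M=M+Q_M$, with $Z$, $M$ and $L_M$ equal to zero at time $0-$. Let
\[
\Psi(z)=\int_0^Tw(t)(z-M(t))^+\dd t,\qquad\Omega(t)=\int_0^tw(t')\dd t'.
\]
Then $\Psi(0)=0$ and $\Psi'=G$. By Taylor's formula, the generator of $X$ maps $\Psi$ to the bounded function $g$.

Continuity of $G$ implies that $G=\Omega(t)$ on $[M(t-),M(t)]$. The process $L_M$ increases only when $Z=M$. It jumps only at jump times of $M$, where $X$ is almost surely continuous, and such a jump moves $Z$ within $[M(t-),M(t)]$. It\^o's formula therefore gives
\[
\E\Psi(Z(T))=\int_0^T\E g(Z(t))\dd t+\E\int_{[0,T]}\Omega\dd L_M.
\]
The local martingale has mean zero, because $\Psi$ is Lipschitz and $\E\sup_{[0,T]}|X|<\infty$. Since $Z(T)\ge M(T)$, the left side equals $\int w(t)(\E L_M(T)-M(t))\dd t$. The last term equals $\int w(t)\E[L_M(T)-L_M(t)]\dd t$. Subtract, and use $q_M=\E L_M-M$.
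\end{proof}

\subsection{Proof of Proposition \ref{prop:up}}
\begin{proof}
Write $r=r_T$. Let $F$ be the convolution of $F_r$ with the uniform law on $[0,\delta]$ and with a smooth law on $[0,h]$. Let $M(t)$ be its $t/T$-quantile. Then $|M-M^\delta|\le h$, so $q_M\to q_{M^\delta}$ uniformly as $h\downarrow0$. Apply Lemma \ref{lem:ito} with $w=1$ and $G=TF$. By (E1),
\[
\int_0^Tg(M(t))\dd t=\int g\dd G=\tfrac12T^2\En(F)\le\tfrac12T^2e(r),
\]
and hence
\begin{equation}\label{eq:err}
\int_0^Tq_M\dd t\le\tfrac12T^2e(r)+\int_0^T\E\big[g(M+Q_M)-g(M)\big]\dd t.
\end{equation}
Let $g_0$ be the density of $T\check\kappa*{\rm d}F_r$. Then $0\le g_0\le Te(r)$, and $g$ is the convolution of $g_0$ with the two smoothing laws. If $\delta>0$, it follows that $g'\le Te(r)/\delta$. Inserting this in \eqref{eq:err} proves the first claim.

Now let $\delta=0$ and let $W$ be concave. By Lemma \ref{lem:dual}, $g_0$ is nonincreasing on $[0,\infty)$, so $g$ is nonincreasing on $[h,\infty)$. The last term in \eqref{eq:err} is therefore at most $T^2e(r)F_r(h)$. This tends to zero unless $F_r$ has an atom at zero.

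If there is such an atom, finite energy forces $\sigma=0$ and $K(0)<\infty$. The potential is then continuous and equals $g_0/T$ on $(-\infty,0)$, so $g_0(0-)=Te(r)$. Consequently $g_0(z')-g_0(z)\le Te(r)-g_0(-h)$ whenever $-h\le z\le z'$, and this bound tends to zero with $h$. The same bound holds for $g$ on $[0,\infty)$, which proves the second claim.
\end{proof}

\subsection{Proof of Proposition \ref{prop:low}}
\begin{proof}
Let $M$ be the margin of $S$. By Lemma \ref{lem:red}(a) it suffices to bound
\[
J=\int_0^A\big(\E L_M(t)-M(t)\big)\dd t+\alpha\E L_M(A).
\]
We only use that $M(t)+\lambda t$ is nondecreasing. In Steps 1--4, $U$ is compound Poisson without drift, and $\nu$ is atomless with total mass $|\nu|$. Replacing $M(t)+\lambda t$ by its positive part leaves $L_M$ unchanged and does not increase $J$. So in these steps we may take $x_0=0$.

\medskip\noindent\textbf{Step 1: discrete time.}
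Let $\Delta=A/n$, and let $\xi_k$ be the input in $((k-1)\Delta,k\Delta]$. For $x_1,\dots,x_{n-1}\ge0$ define
\[
Q_0=0,\qquad Q_k=(Q_{k-1}+\xi_k-x_k)^+,\qquad L_{k,j}=\max_{k\le l\le j}\sum_{i=k+1}^l(x_i-\xi_i),\qquad L_j=L_{0,j},
\]
and $J_n(x)=\Delta\sum_{j<n}\E Q_j+\alpha\E L_{n-1}$. If $x_k=S(k\Delta)-S((k-1)\Delta)$, then $L_k\le L(k\Delta)$, and $Q_k\le Q(k\Delta)\le Q(t)+\xi_k$ for $t$ in the $k$-th slot. Hence
\begin{equation}\label{eq:disc}
J\ge\min_xJ_n(x)-\lambda A\Delta.
\end{equation}
The function $J_n$ is continuous and coercive. From now on $x$ is a minimizer.

We have $L_{k-1,j}=(x_k-\xi_k+L_{k,j})^+$. Starting the queue empty at $k-1$ instead of $k$ therefore raises the workload at $j$ by $(\xi_k-x_k-L_{k,j})^+$. Also $\E(\xi_k-z)^+\ge\Delta K(z)$ for $z\ge0$, because $y\mapsto(y-z)^+$ is superadditive. By independence,
\[
\E Q_j=\sum_{k=1}^j\E(\xi_k-x_k-L_{k,j})^+\ge\Delta\sum_{k=1}^j\E K(x_k+L_{k,j}).
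\]
Since $K$ is $|\nu|$-Lipschitz, $K(x_k+L_{k,j})\ge K(L_{k-1,j})-|\nu|\xi_k$. Since also $K(0)=\lambda$,
\begin{equation}\label{eq:ck}
\Delta\sum_{j<n}\E Q_j\ge\Delta\sum_{k=0}^{n-1}c_k-O(\Delta),\qquad c_k:=\Delta\sum_{j=k}^{n-1}\E K(L_{k,j}).
\end{equation}
The constant in $O(\Delta)$ depends only on $A$ and $\nu$. If $x_k=0$, then $L_{k-1,j}\le L_{k,j}$, and so $c_{k-1}\ge c_k$.

\medskip\noindent\textbf{Step 2: optimality conditions.}
For $0\le k\le n$, let $D_k$ be the first $j\in\{k,\dots,n-1\}$ with $Q_j=0$, and $D_k=n$ if there is none. Put
\[
\psi_k=\Delta\E(D_k-k),\qquad\beta_k=\alpha\Prob(D_k<n).
\]
Then $\psi_0=\psi_n=\beta_n=0$, and $\beta_k$ is nonincreasing. The right derivative of $J_n$ in $x_k$ is $\beta_k-\psi_k$. If $x_k>0$, this is also the left derivative. Indeed, the pathwise derivatives differ only if $Q_{j-1}+\xi_j=x_j>0$ at $j=D_k$, and by induction $Q_{j-1}+\xi_j$ has no atom in $(0,\infty)$. Thus
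\begin{equation}\label{eq:kkt}
\psi_k\le\beta_k\le\alpha,\qquad\text{and}\qquad\psi_k=\beta_k\ \text{ if }x_k>0.
\end{equation}
For $k<n$ let $I_k=\ind\{Q_k=0\}$, $p_k=\E I_k>0$, $\ell_k=D_{k+1}-k$ and $h_k=\Delta\E[\ell_k\mid Q_k=0]$. From $D_{k+1}-D_k=I_k\ell_k$ we obtain
\[
p_kh_k=\Delta+\psi_{k+1}-\psi_k.
\]
With $\bar\psi_k=\max_{i\le k}\psi_i$, define $w_k=p_kh_k-(\bar\psi_{k+1}-\bar\psi_k)$. Since $\bar\psi_{k+1}-\bar\psi_k\le(\psi_{k+1}-\psi_k)^+$, we have $0\le w_k\le p_kh_k$. We claim that
\begin{equation}\label{eq:abel}
\sum_{k<n}w_kc_k\le\Delta\sum_{k<n}c_k.
\end{equation}
Let $f_k=\psi_k-\min(\bar\psi_k,\beta_k)=\psi_k-\bar\psi_k+(\bar\psi_k-\beta_k)^+$. The last term is nondecreasing in $k$, so $w_k-\Delta\le f_{k+1}-f_k$. As $f_0=f_n=0$, summation by parts gives
\[
\sum_{k<n}(w_k-\Delta)c_k\le\sum_{k=1}^{n-1}f_k(c_{k-1}-c_k).
\]
If $x_k>0$, then $f_k=0$ by \eqref{eq:kkt}. If $x_k=0$, then $f_k\le0$ and $c_{k-1}\ge c_k$. This proves \eqref{eq:abel}.

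\medskip\noindent\textbf{Step 3: a random measure.}
Define the measure
\[
\zeta=\sum_{k<n}I_k\frac{w_k}{p_k}\,\delta_{L_k}
\]
on $[0,L_{n-1}]$, and let $\Theta$ be its mass. The sequence $L_j$ changes only when $Q_j=0$, and $L_j-L_k=L_{k,j}$ on $\{Q_k=0\}$. Group the terms of $c_k$ by the most recent zero of $Q$. The Markov property at that zero gives
\[
c_k=\E\Big[\sum_{j=k}^{n-1}I_jh_jK(L_j-L_k)\,\Big|\,Q_k=0\Big].
\]
Because $w_j/p_j\le h_j$, it follows that
\[
\sum_{k<n}w_kc_k\ge\tfrac12\E\iint K(|y-z|)\,\zeta({\rm d}y)\zeta({\rm d}z)\ge\tfrac12\E\big[\Theta^2e(L_{n-1})\big].
\]
Combining this with \eqref{eq:disc}, \eqref{eq:ck} and \eqref{eq:abel},
\begin{equation}\label{eq:key}
J+O(\Delta)\ge\E\big[\tfrac12\Theta^2e(L_{n-1})+\alpha L_{n-1}\big]\ge\E V(\Theta).
\end{equation}

\medskip\noindent\textbf{Step 4: the mass.}
Let $H=\sum_kI_kh_k$. Then $H\ge\Theta$ and $\E(H-\Theta)=\bar\psi_n\le\alpha$. Since $\sum_kI_k\ell_k=n$, we have $H-A=\sum_kI_k(h_k-\Delta\ell_k)$. The $k$-th term has conditional mean zero given the past at time $k$, and on $\{Q_k=0\}$ all earlier terms are determined by that past. So the terms are orthogonal, $\E H=A$, and
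\[
{\rm Var}\,H\le\Delta^2\,\E\sum_kI_k\ell_k(\ell_k-1)=2\Delta^2\,\E\sum_{j<n}(D_j-j)=2\Delta\sum_{j<n}\psi_j\le2\alpha A.
\]
Here we used ${\rm Var}\,\ell\le\E(\ell-1)^2\le\E\ell(\ell-1)$ for $\ell\ge1$. Therefore $\E\Theta\ge T-2\alpha$, $\E\Theta^2\le A^2+2\alpha A$, and
\[
\E(T-\Theta)^+\le\alpha+\tfrac12\E|H-A|+\E(H-\Theta)\le2\alpha+\sqrt{\alpha T/2}.
\]

\medskip\noindent\textbf{Step 5: general input.}
Keep the jumps of $U$ larger than $1/i$, and add independent jumps of size $1/i$ at rate $\sigma^2i^2+\lambda i$. Multiply every jump by an independent uniform variable on $[1,1+1/i]$. The result is a compound Poisson input with atomless L\'evy measure and mean $\lambda_i\ge\lambda$, so $M(t)+\lambda_it$ is nondecreasing. After centring, the added part converges weakly to the Brownian part of $X$ and has bounded variance. By Skorokhod's representation and Doob's inequality, the centred inputs $X_i$ can be coupled with $X$ so that $\E\sup_{[0,T]}|X_i-X|\to0$. The corresponding values of $J$ then converge.

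Apply \eqref{eq:key} with $\Delta$ small enough for each $i$. This gives $J\ge\E V_i(\Theta_i)-o(1)$, where $V_i$ belongs to the $i$-th input. The $\Theta_i$ are bounded in $L^2$. A subsequence converges in law to some $\Theta$, which inherits the bounds of Step 4. The symbols converge, so (E2), applied to minimizers in \eqref{eq:V}, shows that $\liminf V_i(t_i)\ge V(t)$ whenever $t_i\to t$. Fatou's lemma yields $J\ge\E V(\Theta)$.
\end{proof}

\section{Proofs of Section 4}

\subsection{An auxiliary lemma}

In this subsection the horizon is $1$. For regular $M$ put
\[
\hat q_M(t)=\frac{\sigma^2}{2M'(t)}+\int_0^tK\big(M(t)-M(t')\big)\dd t',\qquad\text{so that}\quad\int_0^1\hat q_M\dd t=\tfrac12\En(M^{-1}).
\]
The next lemma averages a margin over time shifts. Convexity is used in a related way for inventories in \cite{XG}.

\begin{lemma}\label{lem:smooth}
Let $w$ have bounded variation on $[0,1]$ with $\inf w>0$, and let $B\ge1$. There is $C=C(w,B)$ with the following property. Let $0<\eps<1/C$, $\eta=\eps^{1/9}$, $I=[0,1-\eta^2]$, and $\kappa[0,1]\le B\eps$. Let $M$ be c\`adl\`ag with $M\le m$ on $I$, where $0\le m\le B$. Let $P=\int_Iwq_M$, or let $M$ be regular and $P=\int_Iw\hat q_M$. If $P\le B\eps$, then there are a regular $N$ and a number $b\ge-C\eta$ such that
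\[
b+N(1)\le m+2\eta,\qquad\int_I|b+N-M|\le C\eta,\qquad\max\Big\{\int_0^1wq_N,\int_0^1w\hat q_N\Big\}\le P+C\eta\eps.
\]
\end{lemma}

\begin{proof}
Let $h=\eta^2$, and let $\phi$ be a fixed smooth density rescaled to $[0,h]$. Define $b$ and $N$ by $N(0)=0$ and
\[
b+N(t)=\int\phi(y)M(t+y)\dd y+2\eta t,\qquad t\le1-2h,
\]
and continue $N$ with slope $2\eta$. Put $M^\uparrow(t)=\sup_{t'\le t}M(t')^+$. Since $\E L_M\ge M^\uparrow$, we have $0\le M^\uparrow-M\le q_M$, while $M^\uparrow=M$ for regular $M$. In both cases $M$ is within $C\eps$, in $L^1(I)$, of a nondecreasing function with values in $[0,m]$. This gives the first two inequalities and the bound on $b$. On $[0,1-2h]$ it also gives
\[
N'\ge2\eta-C\eps h^{-2}\ge\eta,\qquad|N''|\le Ch^{-2}.
\]

Since $N'\ge\eta$, we have $\hat q_N\le\kappa[0,1]/\eta$. To bound $q_N$, set aside the jumps larger than $1$ and apply the Pollaczek--Khinchine formula to the rest:
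\[
q_N\le\frac{\sigma^2+\int_{(0,1]}y^2\nu({\rm d}y)}{2\eta}+\int_{(1,\infty)}y\,\nu({\rm d}y)\le\frac{3\kappa[0,1]}{\eta}.
\]

Let $w_1(t)=\inf_{|t'-t|\le2h}w(t')$ on $[2h,1-4h]$ and $w_1=0$ elsewhere, and put $\underline w=w_1*\phi$. This function is smooth and supported in $[2h,1-3h]$. It satisfies $|\underline w'|\le C/h$ and $\underline w(t)\le w(t+y)$ for $y\in[0,h]$. Bounded variation gives $\int(w-\underline w)\le Ch$. Replacing $w$ by $\underline w$ therefore changes $\int wq_N$ and $\int w\hat q_N$ by at most $Ch\eps/\eta=C\eta\eps$.

Both $q_M(t)$ and $\hat q_M(t)$ are convex in $M$ and nonincreasing in its increments. Both decrease when the time before a given instant is discarded. By Jensen's inequality and stationarity of increments, $q_N(t)\le\int\phi(y)q_M(t+y)\dd y$ for $t\le1-2h$, and likewise for $\hat q$ if $M$ is regular. So at least one of $\int\underline wq_N$ and $\int\underline w\hat q_N$ is at most $P$.

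It remains to compare these two integrals. Apply Lemma \ref{lem:ito} to $N$ and $\underline w$. Then $G'(N(t))=\underline w(t)/N'(t)$, whence $\int\underline w\hat q_N=\int g(N(t))\dd t$ and $|G''|\le Ch^{-2}\eta^{-3}=C\eta^{-7}$. The support of $G'$ lies in $[0,B+1]$, and $\kappa[0,B+1]\le C\eps$ because $K$ is nonincreasing. So $|g'|\le C\eps\eta^{-7}$ on $[0,\infty)$, and
\[
\Big|\int\underline w\,(q_N-\hat q_N)\Big|\le C\eps\eta^{-7}\int q_N\le C\eps^2\eta^{-8}=C\eta\eps.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:tv}}
\begin{proof}
Lemma \ref{lem:red} and its proof remain valid with $\lambda\Lambda(t)$ in place of $\lambda t$. Measure time in units $T$ and work in units $V^a(T)/\alpha$. Then the horizon is $1$, and both the price and $V^a$ equal $\eps=\alpha/T$. Next use $\Lambda$ as the clock. The input becomes homogeneous, and holding costs acquire the weight $w=1/(a\circ\Lambda^{-1})$. Thus
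\[
\eps=\inf_{M\text{ regular}}\Big\{\int_0^1w\hat q_M+\eps M(1)\Big\}.
\]
A near-minimizer has $M(1)\le2$, so $\frac12e(2)\inf w\le2\eps$. For $F$ on $[0,2]$, the Cauchy--Schwarz inequality gives $\int F'^2\ge\frac12$ and $d_F(y)\ge y^2/(2+y)\ge\frac12\int_0^1(y-z)^+\dd z$. Hence $\kappa[0,1]\le2e(2)\le B\eps$, where $B$ depends only on $a$.

Apply Lemma \ref{lem:smooth} to a near-minimizer, with $m=M(1)$. By Lemma \ref{lem:red}(b), $\Xi^a_T\le\eps(1+C\eta)$.

Conversely, take a plan with excess cost $\Xi\le2\eps$ and margin $M$. For small $\eps$ we have $I\subset[0,\Lambda(1-\eps)]$. Lemma \ref{lem:red}(a) gives $\int_Iwq_M+\eps m\le\Xi$ with $m=\sup_IM^+$. By Lemma \ref{lem:smooth},
\[
\eps\le\int_0^1w\hat q_N+\eps N(1)\le\Xi+C\eta\eps.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:shape}}
\begin{proof}
\textbf{Step 1: optimal plans.}
Extend each plan by a constant beyond its horizon. Suppose that $T_n\to T$ and that $S_n\to S$ at the continuity points of $S$. Almost surely $U$ and $S$ have no common jumps, so the workloads converge almost surely at these points. By dominated convergence the costs converge. A plan that costs no more than the zero plan has $\alpha S(T)\le\Pi_T(0)$. Helly's theorem now shows that optimal plans exist, and that the set of pairs $(T,S(T))$ with $S$ optimal is closed and is bounded for bounded $T$. Since $\Pi_T$ is convex, the optimal totals $S(T)$ for a given $T$ form an interval. Finally, an optimal plan has $S(T)=S(A)$, because a unit of capacity at time $t>A$ saves at most $T-t<\alpha$.

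\medskip\noindent\textbf{Step 2: finite variance.}
Let $u_2<\infty$, so that $v$ is slowly varying. The uniform law shows that $e(r)\le u_2/r$. By Theorem \ref{thm:main}, $\Xi_T^\star\le(1+o(1))T\sqrt{2\alpha u_2}$. Measure time and work in units $T$. Then $\kappa[0,1]\le u_2/(2T)$, and $T$ times the symbol tends to $u_2$.

Let $M$ be the rescaled margin of an optimal plan, and let $m$ be the supremum of $M^+$ on $[0,A/T]$. Lemmas \ref{lem:red}(a) and \ref{lem:smooth}, with $w=1$ and $\eps=\alpha/T$, give
\[
\tfrac12T\En(N^{-1})+\alpha m\le\sqrt{2\alpha u_2}+o(1).
\]
Along a subsequence, $m\to m_\infty$ and $(b+N)^{-1}\Rightarrow F$, a distribution on $[0,m_\infty]$. By (E2), $\frac12u_2\int F'^2+\alpha m_\infty\le\sqrt{2\alpha u_2}$. Since $\int F'^2\ge1/m_\infty$, this forces $m_\infty=\sqrt{u_2/(2\alpha)}$ and $F$ uniform. Hence $S(tT)/T\to\mu_\infty^\star t$ for $t<1$. Also $S(T)/T=S(A)/T\le\lambda+m$, so $S(T)/T\to\mu_\infty^\star$. The shape is therefore uniform.

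From now on $u_2=\infty$.

\medskip\noindent\textbf{Step 3: a compact space of inputs.}
Let $\mathcal V$ consist of the functions $f(z)=\sigma_f^2+\int(y\wedge z)^2\nu_f({\rm d}y)$, $z>0$, with $f(1)=1$, where $\nu_f$ is a measure on $(0,\infty]$. Give $\mathcal V$ the topology of pointwise convergence. The map that sends the probability measure $\sigma_f^2\delta_0+(y\wedge1)^2\nu_f({\rm d}y)$ on $[0,\infty]$ to $f$ is affine, continuous and injective. So it is a homeomorphism, and $\mathcal V$ is compact and convex. The scalings $(\Sigma_cf)(z)=f(cz)/f(c)$ act continuously on $\mathcal V$, and $v_c:=v(c\,\cdot)/v(c)\in\mathcal V$.

Let $\En_f$ be the energy of $(\sigma_f,\nu_f)$ after each jump $y$ is replaced by $y\wedge1$. Let $F[f]$ be its minimizer on $[0,1]$ and $e_f$ its minimum. By uniqueness, $F[f]$ is symmetric about $1/2$. The symbol of $\En_f$ is bounded by $1$ and depends continuously on $f$. So $\En_f(G)$ is continuous in $f$ for smooth $G$, and (E1)--(E3) imply that $F[f]$ is continuous in $f$.

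Capping the jumps at $1$ does not affect the exit from $[0,1)$. For the symmetric $\gamma$-stable process, \eqref{eq:ruin} with $r=1$ is the Beta$(\gamma/2,\gamma/2)$ distribution function \cite{BGR}. By Lemma \ref{lem:ruin},
\begin{equation}\label{eq:beta}
F[z^{2-\gamma}]={\rm Beta}(\gamma/2,\gamma/2),\qquad0\le\gamma\le2.
\end{equation}
The cases $\gamma=0$ and $\gamma=2$ are immediate, with Beta$(0,0)=\frac12(\delta_0+\delta_1)$.

\medskip\noindent\textbf{Step 4: optimal plans follow the energy minimizer.}
Let $T\to\infty$ along a sequence, and let $S$ be optimal with total $R=S(T)$. Suppose that $c\ge R$ satisfies
\[
c/T\to\infty,\qquad c-R=o\big(T^2v(c)/c\big),\qquad v_c\to f.
\]
We claim that $S(tT)/c\to F[f]^{-1}(t)$ for almost all $t$.

Let $U^c$ be the input with jumps capped at $c$, and let $U^-$ be the input with the jumps larger than $c$ deleted. Consider any plan $\tilde S$ with total at most $c$. Before the first large jump $\tilde S-U^c=\tilde S-U$, and afterwards $\tilde S-U^c\le-U^-$. So capping raises $L$ only if a large jump occurs, and then by at most $\sup_{[0,T]}(-U^-)$. This supremum is independent of the large jumps and has mean $O(T)$. Hence capping lowers $\int_0^T\E Q\dd t$ by $\frac12K(c)T^2$, which does not depend on the plan, up to an error
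\[
O\big(T^3\nu(c,\infty)\big)=o\big(T^2v(c)/c\big).
\]

We pass to $U^c$, whose mean tends to $\lambda$, and measure time in units $T$ and work in units $c$. Put $\eps=Tv(c)/(2c^2)$, which tends to zero. In the new units the mean input tends to zero, $\kappa$ has mass $\eps$, and the energy is $2\eps\En_{v_c}$. The capping error and the price of the extra capacity $c-R$ are both $o(\eps)$.

Let $G$ be a smooth distribution with compact support in $(0,1)$. The margin $G^{-1}$ eventually belongs to a plan with total at most $1$. In Lemma \ref{lem:ito} it has $|g'|\le\eps\sup|G''|$, so its holding cost is $\eps(\En_f(G)+o(1))$. By optimality and (E3), the margin $M$ of $S$ satisfies $\int_0^1q_M\le\eps(e_f+o(1))$. Lemma \ref{lem:smooth} with $w=m=1$ gives $\En_{v_c}(N^{-1})\le e_f+o(1)$. By (E2) and uniqueness, $(b+N)^{-1}\Rightarrow F[f]$. Since $\int_I|b+N-M|\to0$, the claim follows.

Suppose that $R/T$ stays bounded along a sequence. Apply the claim with $c=Tv(T)^{1/3}$, along a subsequence on which $v_c$ converges. It gives $F[f]=\delta_0$, which contradicts symmetry. So $R/T\to\infty$, and we may take $c=R$.

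If $v$ is regularly varying with index $2-\gamma$, then $v_R\to z^{2-\gamma}$, and \eqref{eq:beta} is the limit shape. Moreover $\gamma\in[1,2]$, because $v$ is nondecreasing and $v(r)=o(r)$.

\medskip\noindent\textbf{Step 5: a limit shape must be a Beta law.}
Conversely, suppose that $F$ is a limit shape. Fix $T_0>2\alpha$, and let $R$ exceed all optimal totals for $T_0$. Then $R$ is an optimal total for some $T\ge T_0$. Otherwise, by Step 1, the horizons whose optimal totals lie below $R$ and those whose optimal totals lie above $R$ would split $[T_0,\infty)$ into two nonempty closed sets. As $R\to\infty$, these horizons tend to infinity. By Step 4, $F[f]=F$ for every limit point $f$ of $v_R$.

The set of limit points is invariant under scaling, so it lies in
\[
\mathcal K=\{f\in\mathcal V:\ F[\Sigma_cf]=F\text{ for all }c>0\}.
\]
This set is nonempty, compact and invariant. It is also convex, since $\Sigma_c$ maps segments to segments and $\En_f$ is affine in $f$. By the Schauder--Tychonoff theorem, each $\Sigma_c$ has a fixed point in $\mathcal K$. For $c=2^{2^{-j}}$ the sets of fixed points are compact and decrease in $j$, so they have a common element. That element is multiplicative, and thus equals $z^{2-\gamma}$ for some $\gamma\in[0,2]$. By \eqref{eq:beta}, $F={\rm Beta}(\gamma/2,\gamma/2)$.

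\medskip\noindent\textbf{Step 6: regular variation.}
It remains to show that every $f\in\mathcal K$ equals $z^{2-\gamma}$, for then $v_R\to z^{2-\gamma}$. Let $\beta$ be the law $F$ transported to $[-1,1]$. For $\gamma>0$ its density is proportional to $(1-y^2)^{\gamma/2-1}$. Put $k(z)=\int_z^1\nu_f(y,\infty]\dd y$ for $z>0$. Let $k_h$ be a mollification of $\sigma_f^2\delta_0+k(|z|)\dd z$ with a kernel supported in $[-h,h]$, and set
\[
u_h(z,r)=\int k_h(z+ry)\,\beta({\rm d}y).
\]
Integration by parts in $y$ gives the Euler--Poisson--Darboux equation
\[
\partial_z^2u_h=\partial_r^2u_h+\frac\gamma r\,\partial_ru_h,
\]
which for $\gamma=0$ is the wave equation.

On $(0,2r]$, the function $k$ differs by a constant from the kernel $K$ of $\nu_f$ with jumps capped at $2r$. Since $F[\Sigma_{2r}f]=F$, Lemma \ref{lem:ruin} shows that for $|z|<r-h$ the value $u_h(z,r)=u(r)$ depends on neither $z$ nor $h$. Hence $u''+\gamma u'/r=0$. So $u$ lies in the space $\mathcal H$ spanned by $1$ and $\int_r^1y^{-\gamma}\dd y$.

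If $\gamma=2$, letting $h\downarrow0$ shows that $ru(r)=\frac12\sigma_f^2+\int_0^rk$. This function is affine, so $k$ is constant. Hence $\nu_f=0$ and $f=1$.

If $\gamma<2$, then $\beta$ has no bounded density while its potential is bounded, so $\sigma_f=0$. Thus $u(r)=\int k(r|y|)\beta({\rm d}y)$. The averaging map $k\mapsto u$ sends $\mathcal H$ onto itself. It is the identity for $\gamma=0$. For $\gamma>0$ it is injective, by uniqueness for Abel's equation $\int_0^rk(y)(r^2-y^2)^{\gamma/2-1}\dd y=0$. Therefore $k\in\mathcal H$. So $\nu_f(y,\infty]$ is proportional to $y^{-\gamma}$, and $f=z^{2-\gamma}$.
\end{proof}

\end{document}
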